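# 1-MEAN AND 1-MEDOID 2-CLUSTERING OF CATEGORICAL AND MIXED DATA: COMPLEXITY AND EXACT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the 1-mean and 1-medoid problem, $N$ points of Euclidean space are to be split into two clusters with the least sum of squared distances to the centers. One center is a centroid and the other is an input point. The problem is known to be strongly NP-hard. We show that it is polynomially solvable in any dimension if the points form no obtuse angle, in particular for binary and categorical data. For categorical data it stays polynomial when one numerical feature is added. With two numerical features it becomes NP-hard, but admits a pseudo-polynomial algorithm and an FPTAS. These results are part of a complete classification for every fixed alphabet of feature values and all fixed numbers of numerical features, means and medoids.

**Keywords:** Euclidean space, mean, medoid, 2-clustering, categorical data, minimum cut, NP-hardness.

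**MSC:** 90C27, 68Q25, 62H30.

## 1. INTRODUCTION

This paper deals with sum-of-squares clustering in which some centers are arbitrary points (*means*) and the others must be input points (*medoids*). Our goal is to find out how its complexity depends on the types of the features describing the objects.

The starting point is Pyatkin's theorem [1] that 2-clustering with one mean, one medoid and arbitrary cluster sizes is strongly NP-hard. The version with prescribed sizes [2], the 2-means problem [3] and the problem with a mean and a given center [4] are NP-hard too. Polynomial algorithms are known when the dimension is fixed [5, 6]. Thus, in the classification of [1], a 2-clustering problem is hard exactly when it has a mean, whether the sizes are prescribed or not.

The reduction in [1] builds its points from the zero triple and the permutations of $(2a,-a,-a)$, which meet at $120^\circ$. Yes/no and categorical features never produce an obtuse angle. Is the problem still hard for such data?

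For 2-means this restriction changes nothing. Obtuse angles can be removed by adding a large constant $\theta$ to all squared distances, and this adds the same amount to the cost of every partition. In the mixed problem, however, an extra point is then charged $\theta/2$ by a mean and $\theta$ by a medoid, so the argument breaks down. We show that the mixed problem in fact becomes polynomial, and we determine how far this extends.

Call a set *non-obtuse* if $\langle y-x,z-x\rangle\ge0$ for all its points $x,y,z$, and *obtuse* otherwise. Two-point sets are non-obtuse, and so is the set of unit vectors that encodes a categorical feature. The property is preserved by Cartesian products.

We consider objects with arbitrarily many features from a fixed finite alphabet $\Sigma$ of vectors and with $r$ numerical features. They are clustered around $p$ means and $q$ medoids. Table 1 summarizes the results, with the main contribution in **bold**. The first row follows by enumeration. The last two rows carry hardness results of the kind proved in [2, 3] over to every alphabet.

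Table 1: Complexity for fixed $\Sigma,r,p,q$

| Centers | $\Sigma$ non-obtuse, $r\le1$ | $\Sigma$ non-obtuse, $r\ge2$ | $\Sigma$ obtuse |
|---|---|---|---|
| $p=0$ | Polynomial | Polynomial | Polynomial |
| $p=q=1$ | **Polynomial** | **NP-hard; pseudo-polynomial; FPTAS** | **Strongly NP-hard** |
| $p=1$, $q\ge2$ | **Strongly NP-hard** | **Strongly NP-hard** | **Strongly NP-hard** |
| $p\ge2$ | Strongly NP-hard | Strongly NP-hard | Strongly NP-hard |
| $p=q=1$, prescribed sizes | Strongly NP-hard | Strongly NP-hard | Strongly NP-hard |

Several tools that we use are classical. For a nonnegative matrix $(w_{ij})$, the ratio $\sum_{i,j\in S}w_{ij}/|S|$ can be maximized by minimum cuts [7, 8, 9]. See [10] for this ratio as a clustering criterion and [11] for a signed version. Our first algorithm rests on the observation that every choice of a medoid in a non-obtuse set yields such a matrix.

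A numerical feature destroys nonnegativity. We handle it by the parametric method of [12]. In general a parametric cut can have exponentially many breakpoints [13], but here their number is polynomial. The hardness proof for $r=2$ uses geometrically growing weights, an idea from the work of Pardalos and Vavasis [14] and Matsui [15] on low-rank nonconvex programs. Their general linear constraints are not available in our setting, where only precedence constraints are imposed.

Section 2 contains the formal statement and auxiliary facts. The hardness results are proved in Section 3 and the algorithms are given in Section 4. Section 5 concludes the paper.

## 2. PRELIMINARIES

An *alphabet* is a finite set $\Sigma\subset\mathbb Z^s$ with at least two elements, called *letters*. The alphabet and the numbers $r,p,q$ are fixed, while $N$ and $d$ are part of the input. Input points may coincide (see Remark 13).

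**Problem 1.** *Given a family $\mathcal Y=(y_1,\dots,y_N)$ of points of $\Sigma^d\times\mathbb Q^r$, choose arbitrary points $c_1,\dots,c_p$ and points $c_{p+1},\dots,c_{p+q}\in\mathcal Y$ minimizing $\sum_i\min_j\|y_i-c_j\|^2$.*

Denote the optimum by $F_{p,q}(\mathcal Y)$. The numerical coordinates are written as fractions with a common denominator, and $B$ is the largest absolute value of the integers used. *Pseudo-polynomial* means polynomial in $N$, $d$ and $B$. The cases $p=0$ and $p+q=1$ are trivial. Our main result covers all the others.

**Theorem 2.** *Let $p\ge1$ and $p+q\ge2$.*

*(a) If $p=q=1$, $\Sigma$ is non-obtuse and $r\le1$, then Problem 1 is polynomially solvable.*

*(b) If $p=q=1$, $\Sigma$ is non-obtuse and $r\ge2$, then Problem 1 is NP-hard, and it has a pseudo-polynomial algorithm and an FPTAS.*

*(c) In all remaining cases Problem 1 is strongly NP-hard.*

Part (a) is Theorem 16. Part (b) follows from Theorems 7 and 17, and part (c) from Theorems 8, 10 and 11.

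The centroid $\overline y(\mathcal C)$ of a cluster $\mathcal C$ satisfies, for every $x$, the standard identities

$$\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2=\frac1{2|\mathcal C|}\sum_{y,z\in\mathcal C}\|y-z\|^2=\sum_{y\in\mathcal C}\|y-x\|^2-\frac1{|\mathcal C|}\Big\|\sum_{y\in\mathcal C}(y-x)\Big\|^2. \tag{1}$$

Hence $F_{p,q}$ depends only on the pairwise distances. We identify clusters with sets of indices. Then $F_{1,1}(\mathcal Y)$ is the minimum, over non-empty $S\subseteq\{1,\dots,N\}$ and $x\in\mathcal Y$, of

$$f(S,x)=\sum_{i=1}^N\|y_i-x\|^2-\frac{h_x(S)}{|S|},\qquad\text{where}\quad h_x(S)=\Big\|\sum_{i\in S}(y_i-x)\Big\|^2. \tag{2}$$

Here $S$ is the cluster of the mean and $x$ is the medoid. This is Problem 8 of [1].

**Remark 3.** *Hardness for the alphabet $\{0,1\}$ implies hardness for every alphabet. Take two letters $\sigma_0,\sigma_1$ and put $\mu=\|\sigma_0-\sigma_1\|^2$. Replace each bit $b$ by $\mu$ copies of $\sigma_b$ and multiply the numerical coordinates by $\mu$. All distances are then multiplied by $\mu$. Appending zeros also transfers hardness to larger $r$.*

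**Lemma 4.** *Let $W$ be a symmetric matrix of nonnegative integers with $W_{ii}\ge\sum_{j\ne i}W_{ij}$ for all $i$. Then $W$ is the Gram matrix of binary vectors of dimension at most $\operatorname{tr}W$.*

*Proof.* For each pair $i<j$, take $W_{ij}$ coordinates equal to 1 in the vectors $i$ and $j$ only. For each $i$, take $W_{ii}-\sum_{j\ne i}W_{ij}$ *private* coordinates, equal to 1 in the vector $i$ only. □

The next lemma pins down all centers but one. Let $p\ge1$ and $k=p+q-1\ge1$. Take a non-empty family $\mathcal Z$ of points and distinct integer points $x_1,\dots,x_k$, called *anchors*. For $y,z\in\mathcal Z$ put

$$\pi(z)=\min_j\|z-x_j\|^2,\qquad \omega(y,z)=\frac{\pi(y)+\pi(z)-\|y-z\|^2}{2}.$$

By (1), the least cost of serving $\mathcal Z$ by the anchors and one more center is

$$G=\sum_{z\in\mathcal Z}\pi(z)-\max_{\emptyset\ne S\subseteq\mathcal Z}\frac1{|S|}\sum_{y,z\in S}\omega(y,z). \tag{3}$$

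**Lemma 5.** *Let an integer $\Delta\ge1$ bound all distances between $\mathcal Z$ and the anchors. Let $\mathcal Y$ consist of $\mathcal Z$ and $M=25|\mathcal Z|^3\Delta^4$ copies of each anchor. Then $G-1/2<F_{p,q}(\mathcal Y)\le G$.*

*Proof.* For the upper bound, place the medoids and $p-1$ means at the anchors.

Since $G\le|\mathcal Z|\Delta^2$, an optimal solution has a center within distance
$$\eta=\sqrt{|\mathcal Z|\Delta^2/M}=1/(5|\mathcal Z|\Delta)$$
of each anchor. These $k$ centers are distinct because $2\eta<1$. Move them to the anchors. If $\|c-x_j\|\le\eta$ and $z\in\mathcal Z$, then $\|z-x_j\|^2\le\|z-c\|^2+2\eta\Delta$. Hence $G\le F_{p,q}(\mathcal Y)+2/5$. □

We reduce from the NP-complete problems Max Cut (unweighted), Independent Set and Clique [16]. Throughout, $H$ is a graph on $\{1,\dots,n\}$ with adjacency matrix $A$ and independence number $\alpha(H)$. The number of edges inside $S$ is $e(S)$. For every $\kappa\ge n$,

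$$\max_{S\ne\emptyset}\Big(|S|-\frac{2\kappa e(S)}{|S|}\Big)=\alpha(H). \tag{4}$$

Indeed, the expression is at most $|S|-e(S)\le\alpha(H)$, and a maximum independent set gives equality.

## 3. COMPLEXITY RESULTS

We begin with two numerical features. A vertex set of a digraph is *closed* if no arc leaves it. For vertex weights $\xi$, write $\xi(S)=\sum_{v\in S}\xi(v)$.

**Lemma 6.** *Consider loopless digraphs with all outdegrees equal to 1 or 2, with a vertex $o$ reachable from every vertex, and with integer vertex weights $\xi$ and $\ell$. It is NP-hard to decide whether some non-empty closed set $S$ satisfies $\xi(S)^2+\ell(S)\ge0$.*

*Proof.* Let $(H,K)$ be an instance of Max Cut, $K\ge1$. Put $u_i=n4^i$ and $U=\sum_iu_i$. For $\chi,\psi\in\{0,1\}^n$ let $s_i=\chi_i+\psi_i-1$ and

$$P=2\sum_iu_i^2s_i^2-\Big(\sum_iu_is_i\Big)^2,\qquad \Phi(\chi,\psi)=\sum_{i\ne j}A_{ij}\chi_i\psi_j-K-P.$$

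Sums over $i\ne j$ run over ordered pairs.

If all $s_i$ vanish, then $\Phi+K$ is the size of the cut defined by $\chi$. Otherwise let $k$ be the largest index with $s_k\ne0$. Then $|\sum_iu_is_i|<4u_k/3$, so $P>2u_k^2/9>n^2$ and $\Phi<0$. Thus $\max\Phi\ge0$ if and only if $H$ has a cut of size at least $K$.

We have $s_i^2=2\chi_i\psi_i-\chi_i-\psi_i+1$ and

$$\Big(\sum_iu_is_i\Big)^2-\Big(\sum_iu_i(\chi_i-\psi_i)\Big)^2=\Big(2\sum_iu_i\chi_i-U\Big)\Big(2\sum_iu_i\psi_i-U\Big).$$

After substitution the products $\chi_i\psi_i$ cancel, and

$$\begin{aligned}\Phi={}&\Big(\sum_iu_i(\chi_i-\psi_i)\Big)^2+\sum_{i\ne j}(4u_iu_j+A_{ij})\chi_i\psi_j\\&-2\sum_iu_i(U-u_i)(\chi_i+\psi_i)+U^2-2\sum_iu_i^2-K.\end{aligned} \tag{5}$$

Take the vertices $o,o',a_i,b_i$ and $g_{ij}$ for $i\ne j$, and the arcs

$$o\to o',\quad o'\to o,\quad a_i\to o,\quad b_i\to o,\quad g_{ij}\to a_i,\quad g_{ij}\to b_j.$$

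Put $\xi(a_i)=u_i$, $\xi(b_i)=-u_i$ and

$$\ell(g_{ij})=4u_iu_j+A_{ij},\quad \ell(a_i)=\ell(b_i)=-2u_i(U-u_i),\quad \ell(o)=U^2-2\sum_iu_i^2-K.$$

All other weights are zero.

A non-empty closed set contains $o$ and $o'$. It may contain any subsets of the $a_i$ and of the $b_i$, with indicator vectors $\chi$ and $\psi$, and any vertices $g_{ij}$ with $\chi_i\psi_j=1$. Since $\ell(g_{ij})>0$, it is best to include all of these. By (5), the value of $\xi(S)^2+\ell(S)$ is then $\Phi(\chi,\psi)$. □

**Theorem 7.** *For $p=q=1$, $r\ge2$ and every alphabet, Problem 1 is NP-hard.*

*Proof.* By Remark 3, we may take $\Sigma=\{0,1\}$ and $r=2$. Consider an instance from Lemma 6 with $m$ vertices. Put

$$\lambda=m+11,\qquad R=1+\sum_v\big(|\xi(v)|+|\ell(v)|\big),\qquad \varepsilon=\frac1{10R}.$$

Below, $[\cdot]$ is the indicator of a statement, and $\deg^+$ and $\deg^-$ are the outdegree and the indegree. Each vertex $v$ gives a point $y_v$ with the following coordinates:

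- one binary coordinate for each arc, equal to 1 exactly when $v$ is an end of this arc;
- $\lambda-3\deg^+(v)-\deg^-(v)-[v=o]$ private binary coordinates (this number is positive);
- two numerical coordinates, $2\varepsilon\xi(v)$ and $[v=o]+2\varepsilon^2\ell(v)$.

Let $S$ be a vertex set with indicator $\chi$, and let $\delta(S)$ be the number of arcs leaving it. The coordinate of an arc $v\to w$ contributes

$$(\chi_v+\chi_w)^2=3\chi_v+\chi_w-2\chi_v(1-\chi_w)$$

to $\|\sum_{v\in S}y_v\|^2$. So the binary coordinates contribute $\lambda|S|-2\delta(S)-[o\in S]$ in total. Adding the numerical ones gives

$$\Big\|\sum_{v\in S}y_v\Big\|^2=\lambda|S|-2\delta(S)+4\varepsilon^2\Big(\xi(S)^2+[o\in S]\ell(S)+\varepsilon^2\ell(S)^2\Big). \tag{6}$$

The last term has absolute value at most $12\varepsilon^2R^2<1$. Also $0\le\varepsilon^2\ell(S)^2<1$, the weights are integers, and every non-empty closed set contains $o$. Hence, for non-empty $S$,

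$$\Big\|\sum_{v\in S}y_v\Big\|^2\ge\lambda|S|\iff S\text{ is closed and }\xi(S)^2+\ell(S)\ge0. \tag{7}$$

Applied to singletons, (6) gives $6\le\lambda-5<\|y_v\|^2<\lambda-1$. For $v\ne w$, the binary coordinates contribute at most 2 to $\langle y_v,y_w\rangle$. The numerical ones contribute at most $4\varepsilon^2R^2+2\varepsilon^2R+4\varepsilon^4R^2<1$. Therefore $2\langle y_v,y_w\rangle<\|y_w\|^2$, that is,

$$\|y_v-y_w\|^2>\|y_v\|^2. \tag{8}$$

Let $\mathcal Y$ consist of the points $y_v$ and $M=4m^3\lambda^2$ copies of the origin. This instance has polynomial length. Put $T=\sum_v\|y_v\|^2\le m\lambda$. We claim that $F_{1,1}(\mathcal Y)\le T-\lambda$ exactly when the required closed set exists. Consider the two possibilities for the medoid $x$.

*Case 1.* Let $x=0$. Including copies of the origin in the cluster of the mean only increases the denominator in (2). So, by (2) and (7), a solution of cost at most $T-\lambda$ exists if and only if the required closed set exists.

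*Case 2.* Let $x=y_w$, let $c$ be the other center, and suppose that the cost is at most $T-\lambda$. The copies of the origin cost at least $M\min\{\|c\|^2,\|y_w\|^2\}$, and $M\|y_w\|^2>T$. Hence $\|c\|^2\le T/M\le1/(4m^2\lambda)$, and

$$\|y_v-c\|^2\ge\|y_v\|^2-2\sqrt\lambda\,\|c\|\ge\|y_v\|^2-1/m.$$

Together with (8), this shows that the points $y_v$ with $v\ne w$ cost at least $T-\|y_w\|^2-1>T-\lambda$. So this case cannot occur. □

Next we show that a single obtuse angle in the alphabet is enough for strong NP-hardness.

**Theorem 8.** *If $\Sigma$ is obtuse, $p\ge1$ and $p+q=2$, then Problem 1 is strongly NP-hard.*

*Proof.* After a translation, $\Sigma$ contains $0,\sigma_1,\sigma_2$ with $\langle\sigma_1,\sigma_2\rangle=-\gamma\le-1$. Put $\mu=\|\sigma_1\|^2$. Given $H$, construct words $z_1,\dots,z_n$ over $\Sigma$ as follows.

- The first letter of every word is $\sigma_1$.
- For each edge $ij$ with $i<j$, there are $n\mu$ pairs of positions in which $z_i$ reads $(\sigma_1,\sigma_2)$ and $z_j$ reads $(\sigma_2,\sigma_1)$.
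- For each vertex $i$, there are $(n-\deg i)n\mu$ further pairs in which $z_i$ reads $(\sigma_1,\sigma_2)$.

All unspecified letters are 0. With $D=n^2\mu(\|\sigma_1\|^2+\|\sigma_2\|^2)$ we have

$$\|z_i\|^2=\mu+D,\qquad \langle z_i,z_j\rangle=\mu(1-2\gamma nA_{ij})\quad(i\ne j).$$

Take the origin as the only anchor, so that $\omega(z_i,z_j)=\langle z_i,z_j\rangle$. By (3) and (4) with $\kappa=2\gamma n$,

$$G=n(\mu+D)-D-\mu\alpha(H).$$

Lemma 5 gives an instance $\mathcal Y$ of polynomial size with $r=0$ and $\lceil F_{p,q}(\mathcal Y)\rceil=G$. Its optimum therefore determines $\alpha(H)$. □

**Corollary 9.** *For every fixed $\eta>0$, the 1-mean and 1-medoid problem is strongly NP-hard on point sets with all angles at most $90^\circ+\eta$.*

*Proof.* The alphabet $\Sigma=\{(0,0),(k,0),(-1,k)\}$ is obtuse, and its letters satisfy $\langle y-x,z-x\rangle\ge-\|y-x\|\,\|z-x\|/k$. By the Cauchy–Schwarz inequality, the same holds in $\Sigma^d$. Take $k$ large. □

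For other combinations of centers, binary data are already hard.

**Theorem 10.** *If $p\ge1$ and $p+q\ge3$, then Problem 1 is strongly NP-hard for every alphabet.*

*Proof.* Let $I$ and $J$ be the identity and the all-ones matrices of order $n$. Put $Q=J-nA+n^2I$ and $D=3n^2$. The matrix $Q$ is positive semidefinite, since the eigenvalues of $A$ are at most $n$. The matrix $Q+nJ$ has positive entries and row sums at most $D$. By Lemma 4, there are binary vectors $a_1,\dots,a_n,b_1,\dots,b_n$ with the Gram matrix

$$\begin{pmatrix}DI&Q+nJ\\Q+nJ&DI\end{pmatrix}.$$

Let $\mathcal Z$ consist of the points $(0^{2n},a_i)$ and $(1^{2n},b_i)$. Take the anchors $(0^{2n},0)$ and $(1^{2n},0)$. The remaining $p+q-3$ anchors are unit vectors in new coordinates. Then $\pi(z)=D$ for all $z\in\mathcal Z$. Since the prefixes $0^{2n}$ and $1^{2n}$ are at squared distance $2n$, the matrix of $\omega$ is

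$$\begin{pmatrix}DI&Q\\Q&DI\end{pmatrix}.$$

Let a non-empty $S\subseteq\mathcal Z$ have the indicator vector $(\chi,\psi)$. Positive semidefiniteness and (4) with $\kappa=n$ give

$$2\chi^{\mathsf T}Q\psi\le\chi^{\mathsf T}Q\chi+\psi^{\mathsf T}Q\psi\le(n^2+\alpha(H))\,|S|.$$

Equality holds when $\chi=\psi$ is the indicator of a maximum independent set. Hence $G=2nD-D-n^2-\alpha(H)$. It remains to apply Lemma 5 and Remark 3. □

The last two rows of Table 1 are completed by short arguments.

**Theorem 11.** *For $p=2$ and $q=0$, Problem 1 is strongly NP-hard for every alphabet.*

*Proof.* By Theorem 8 (or by [3]), the problem is hard for $y_1,\dots,y_N\in\{-1,0,1\}^d$. Apply Lemma 4 to $W_{ij}=\langle y_i,y_j\rangle+d+2dN[i=j]$. For $i\ne j$, the resulting binary vectors are at squared distance $\|y_i-y_j\|^2+4dN$. By (1), the cost of every partition into two non-empty clusters grows by exactly $2dN(N-2)$. Now use Remark 3. □

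**Proposition 12.** *For every alphabet, minimizing (2) subject to a prescribed size $|S|=t$ is strongly NP-hard.*

*Proof.* Let $(H,t)$ be an instance of Clique, $t\le n$. Take binary vectors with the Gram matrix $A+nI$, together with $n^2+t+1$ copies of the origin. With $x=0$ the cost is at most $n^2$. With $x\ne0$, the copies of the origin outside $S$ alone cost more than $n^2$. So $x=0$.

Let $V$ be the set of vertices represented in $S$. By (2), the cost is $n^2-(n|V|+2e(V))/t$. Since $|V|\le t$, this is at most $n^2-n-t+1$ exactly when $V$ is a clique of size $t$. Remark 3 finishes the proof. □

**Remark 13.** *Coinciding points can be avoided. In the strong NP-hardness proofs, the optima of positive and negative instances are separated by an inverse polynomial gap. Repeat every position polynomially many times, and add for each point one position where it differs from all the others. The added positions change each cost by only $\mathcal O(N)$. In Theorem 7 the gap is at least inverse exponential in the input length, so the copies of the origin can be separated by exponentially small shifts of a numerical coordinate.*

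## 4. EXACT ALGORITHMS AND AN APPROXIMATION SCHEME

In this section $p=q=1$. For a symmetric matrix $(w_{ij})$ write $w(S)=\sum_{i,j\in S}w_{ij}$.

If the off-diagonal entries are nonnegative, then one minimum cut maximizes $w(S)$, whatever the diagonal is [7]. To see this, put $m_i=\sum_jw_{ij}$. Join the source to $i$ by an arc of capacity $\max\{m_i,0\}$, join $i$ to the sink by an arc of capacity $\max\{-m_i,0\}$, and join $i$ to $j$ by an arc of capacity $w_{ij}$. The cut with $S$ on the source side has capacity $\sum_i\max\{m_i,0\}-w(S)$. Terms that are additive over the elements of $S$ can be absorbed into the diagonal.

By (2), it suffices to maximize $h_x(S)/|S|$ for every medoid $x$. We use Dinkelbach's method [17].

**Algorithm A: Minimizing the Function (2)**

**Step 1:** For each $x\in\mathcal Y$, put $h=h_x$ and perform Steps 2–4.

**Step 2:** Put $S=\{1,\dots,N\}$.

**Step 3:** Put $\lambda=h(S)/|S|$. Find a set $S'$, possibly empty, maximizing $h(S')-\lambda|S'|$.

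**Step 4:** If this maximum is positive, put $S:=S'$ and return to Step 3. Otherwise record the pair $(S,x)$.

**Step 5:** Output a recorded pair with the least $f(S,x)$.

**Lemma 14.** *For any set function $h$ with $h(\emptyset)\le0$, Steps 2–4 find a non-empty set maximizing $h(S)/|S|$, and Step 3 is executed at most $N$ times.*

*Proof.* If the maximum in Step 3 is not positive, then no non-empty set has a ratio above $\lambda$. Otherwise $S'$ is non-empty and has a larger ratio.

Let $S_0,S_1,\dots$ be the successive sets and $\lambda_0<\lambda_1<\cdots$ their ratios. Clearly $|S_1|<|S_0|$. For $k\ge1$, the choice of $S_k$ gives

$$(\lambda_{k+1}-\lambda_{k-1})|S_{k+1}|\le(\lambda_k-\lambda_{k-1})|S_k|,$$

so $|S_{k+1}|<|S_k|$. □

It remains to implement Step 3. The first result needs no alphabet, so it also covers binary and categorical features with arbitrary weights.

**Theorem 15.** *For any non-obtuse family of $N$ points of $\mathbb Q^d$, the 1-mean and 1-medoid problem is solvable in $\mathcal O(dN^2+N^4)$ arithmetic operations.*

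*Proof.* Compute all squared distances once. For a fixed $x\in\mathcal Y$ we have $h_x(S)=w(S)$, where

$$w_{ij}=\langle y_i-x,y_j-x\rangle=\tfrac12\big(\|y_i-x\|^2+\|y_j-x\|^2-\|y_i-y_j\|^2\big)\ge0.$$

So Step 3 is a minimum cut problem on $N+2$ nodes, which already gives a polynomial algorithm.

As $\lambda$ grows, the capacities of the source arcs do not increase, those of the sink arcs do not decrease, and the others are constant. The algorithm of Gallo, Grigoriadis and Tarjan [9] solves an on-line sequence of $\mathcal O(N)$ such monotone problems in $\mathcal O(N^3)$ operations in total. There are $N$ choices of $x$. □

From now on $\Sigma$ is non-obtuse and $\mathcal Y$ lies in $\Sigma^d\times\mathbb Q^r$. For a fixed $x\in\mathcal Y$ write $y_i-x=(a_i,b_i)$ with $b_i\in\mathbb Q^r$. Then

$$h_x(S)=w(S)+\|b(S)\|^2,\qquad w_{ij}=\langle a_i,a_j\rangle\ge0,\qquad b(S)=\sum_{i\in S}b_i. \tag{9}$$

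Formula (5) shows that Step 3 is NP-hard for general functions of this form, even when $r=1$. The next proof uses the fact that a fixed alphabet makes the numbers $w_{ij}$ small integers.

**Theorem 16.** *If $p=q=1$, $\Sigma$ is non-obtuse and $r\le1$, then Problem 1 is solvable in polynomial time, using $\mathcal O(dN^5)$ minimum cuts on $N+2$ nodes.*

*Proof.* We may assume $r=1$. Fix $x$ and $\lambda$, and put $u(S)=w(S)-\lambda|S|$. Step 3 asks for the maximum of $u(S)+b(S)^2$. Consider the convex piecewise linear function

$$\varphi(c)=\max_S\big(u(S)+2c\,b(S)\big),\qquad |c|\le\beta=1+\sum_i|b_i|.$$

One minimum cut gives $\varphi(c)$ and a maximizing set, and hence a supporting line at $c$.

The number $w(S)=\|\sum_{i\in S}a_i\|^2$ is an integer between 0 and $dN^2\operatorname{diam}(\Sigma)^2$. So the intercept $u(S)$ takes $\mathcal O(dN^3)$ values. Among lines with the same intercept, only those of the largest and the smallest slope can coincide with $\varphi$ on an interval of positive length. Thus $\varphi$ has $\mathcal O(dN^3)$ pieces, regardless of the numbers $b_i$.

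We compute $\varphi$ by the method of [12]. First evaluate it at $\pm\beta$. To process an interval, take the supporting lines found at its ends. If they coincide, then $\varphi$ equals this line on the interval. Otherwise evaluate $\varphi$ at the abscissa $c$ of their intersection. If $\varphi(c)$ equals their common value, then by convexity $\varphi$ is the maximum of the two lines on the interval. If $\varphi(c)$ is larger, split the interval at $c$ and process both parts.

The splitting points are distinct. Moreover, the interior of a piece contains at most one of them. Indeed, a second one would come from an interval with an end in the interior of the same piece. The supporting line at that end already equals $\varphi$ on the piece, so no split could occur. Hence there are $\mathcal O(dN^3)$ evaluations. Each is made at $\pm\beta$ or at the intersection of two lines $u(S)+2c\,b(S)$, so all numbers have polynomial length.

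We obtain a list of sets that contains a maximizer for every $c\in[-\beta,\beta]$. Let $S^*$ maximize $u(S)+b(S)^2$, put $c^*=b(S^*)$, and let $S$ be a listed maximizer for $c^*$. Then

$$u(S)+b(S)^2\ge u(S)+2c^*b(S)-(c^*)^2=\varphi(c^*)-(c^*)^2\ge u(S^*)+b(S^*)^2.$$

So the best listed set solves Step 3. By Lemma 14, this step is executed at most $N^2$ times in all. □

**Theorem 17.** *If $p=q=1$ and $\Sigma$ is non-obtuse, then for every fixed $r\ge1$ Problem 1 has a pseudo-polynomial algorithm and an FPTAS.*

*Proof.* For $x\in\mathcal Y$ and $\tau\in\mathbb Q^r$ put, in the notation of (9),

$$h_{x,\tau}(S)=h_x(S)-\|b(S)-\tau\|^2=w(S)+2\langle\tau,b(S)\rangle-\|\tau\|^2.$$

For this function Step 3 is a single minimum cut, and $h_{x,\tau}(\emptyset)\le0$. By Lemma 14, a non-empty set $S_{x,\tau}$ maximizing $h_{x,\tau}(S)/|S|$ can be found in polynomial time.

Let $(S^*,x)$ be an optimal solution, of cost $f^*$, and let $t=|S^*|$. Since $h_x\ge h_{x,\tau}$, formula (2) gives

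$$f(S_{x,\tau},x)\le f^*+\frac{\|b(S^*)-\tau\|^2}{t}. \tag{10}$$

The coordinates of $b(S^*)$ are fractions with the given common denominator and with numerators of absolute value at most $2NB$. Trying every $x$ and all $(4NB+1)^r$ such vectors $\tau$ therefore yields an optimal solution.

For the FPTAS, let $\varepsilon\in(0,1)$ and $L=\lceil\sqrt{rN/\varepsilon}\,\rceil$. Take any $i\in S^*$, and choose $j\in S^*$ maximizing $\rho=\|b_j-b_i\|_\infty$. The points $y_i$ and $y_j$ lie in the same cluster, so $f^*\ge\rho^2/2$.

The average $b(S^*)/t$ lies in the cube $b_i+[-\rho,\rho]^r$. Hence it is within squared distance $r\rho^2/(4L^2)$ of a point $b_i+\rho v/L$ with $v\in\{-L,\dots,L\}^r$. For $\tau=t(b_i+\rho v/L)$, the error term in (10) is at most

$$\frac{Nr\rho^2}{4L^2}\le\varepsilon f^*.$$

It suffices to try all $N^4(2L+1)^r$ tuples $(x,t,i,j,v)$ and to output the best solution found. □

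## 5. CONCLUSIONS

We have classified sum-of-squares clustering with means and medoids over every fixed alphabet and for every fixed number of numerical features. On binary and categorical data, unless P = NP, the 1-mean and 1-medoid problem is the only polynomial case with a mean and at least two clusters. It remains polynomial with one numerical feature. A second numerical feature, a third center, prescribed cluster sizes or an obtuse angle in the alphabet each make it NP-hard.

The running time in Theorem 16 is high. We do not know whether one numerical feature can be handled within the bound of Theorem 15.
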